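# THE AMORTIZED COST OF GRADIENT ALIGNMENT:

Claude

*Autonomous unpublished manuscript*

# A FOURTH-ROOT LAW FOR SMOOTH MULTI-TASK LEARNING

## ABSTRACT

Aligning the gradients of $T$ tasks normally takes $T$ backward passes per step. We determine how many passes are needed, where a pass returns one weighted gradient and one directional derivative of all the losses. We assume deterministic losses with Lipschitz gradients, a floor on the smallest singular value of the gradient matrix along the training path, and the step length that aligned descent uses at that floor. After $\tilde O(T)$ start-up passes, the aligned, MGDA and Nash-MTL directions can then be computed to any accuracy with $\tilde O(T^{1/4})$ amortized passes per step. The dominance rate enters only through logarithms. On runs of $\Omega(T^{3/4})$ steps the exponent $1/4$ is worst-case optimal among all randomized algorithms, even at constant accuracy. We also give the tight bound for longer steps, and a lower bound of order $T^{1/4}$ for any method that improves every task at the standard rate in every step.

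## 1 INTRODUCTION

Gradient balancing methods for multi-task learning (MTL) choose their update from the matrix $G$ of task gradients. Examples are MGDA (Désidéri, 2012), Nash-MTL (Navon et al., 2022), and the method of *Independent Component Alignment for Multi-Task Learning*, which we cite as ICA. The last of these replaces $G$ by its orthogonal polar factor, scaled by $\sigma_{\min}(G)$. This sets the *dominance rate* $\sigma_{\max}/\sigma_{\min}$ of the gradient system to one.

Forming $G$ takes $T$ backward passes. ICA identifies this as the chief drawback of its $\theta$-aligned method and offers a one-pass $Z$-aligned substitute. The substitute reproduces the aligned direction under the assumption that the encoder Jacobian is a multiple of an isometry. This leaves open what balancing costs when the architecture gives no such help.

Our starting point is the factor $\sigma_{\min}(G)$ in the aligned update. It ties the step length to the smallest singular value, so one step changes $G$ by at most $\sqrt T\sigma_{\min}$ in nuclear norm. Suppose we keep a deliberately coarse model of $G^\top G$ that ignores singular values below $\tau\sigma_{\min}$. Keeping the model valid costs about $\sqrt T/\tau$ passes per step. Computing the update from it to high accuracy costs about $\tau$ passes. The two costs meet at $\tau=T^{1/4}$, and we show that no algorithm can do substantially better.

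We make three contributions, all for deterministic losses with Lipschitz gradients. *(i)* We compute the aligned, MGDA and Nash-MTL directions along any path with a singular-value floor, without storing $G$ (Theorem 1). *(ii)* We prove a matching lower bound for long runs whose steps may be as long as the aligned step or longer (Theorem 2). *(iii)* We obtain the same exponent when the algorithm generates its own path, both for high-accuracy aligned descent and for well-conditioned training that improves every task at every step (Theorems 3 and 4).

## 2 RELATED WORK

Existing ways to avoid $T$ backward passes change the update. They balance gradients at the shared representation (Sener & Koltun, 2018; ICA), reuse old task weights (Navon et al., 2022), or adapt the weights from loss values (Liu et al., 2023; Chen et al., 2026). We compute the original update to any prescribed accuracy.

Reusing work across related linear systems is classical (Parks et al., 2006; see also Doikov et al., 2023). The closest work to our upper bound is Vladu (2023), who maintains a preconditioner for a slowly changing Hessian by the method of Dunagan & Harvey (2007). The potential and the rank-one repairs in Lemma 1 come from those papers. Applied here at full resolution, they give $\tilde O(\sqrt T)$ passes per step. We gain by tracking a heavily regularized matrix and removing the regularization by acceleration, in the spirit of Frostig et al. (2015). Karmarkar et al. (2026) trade model updates against iterations in a related way for a fixed matrix game.

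For a single linear system, Braverman et al. (2020) and Dereziński et al. (2026) prove matrix-vector lower bounds against randomized algorithms. We use the hidden Gaussian block technique of the former. Our application needs many right-hand sides to be jointly hard at constant accuracy, with a number of queries proportional to the dimension. It also needs the hard systems to arise from smooth losses.

## 3 PROBLEM FORMULATION AND NOTATION

Let $\mathbf L=(\mathcal L^1,\dots,\mathcal L^T):\mathbb R^n\to\mathbb R^T$ with $T\ge2$. Throughout, each $\nabla\mathcal L^i$ is $\Lambda$-Lipschitz. Write $G(\theta)=(\nabla\mathcal L^1,\dots,\nabla\mathcal L^T)$ and $M=G^\top G$.

**Definition 1** (Pass). *In one pass, an algorithm chooses any $\theta,d\in\mathbb R^n$ and $v\in\mathbb R^T$, and receives $\mathbf L(\theta)$, $G(\theta)v$ and $G(\theta)^\top d$.*

A pass is one reverse-mode and one forward-mode differentiation, so it costs a constant number of evaluations of $\mathbf L$ (Griewank & Walther, 2008). We count only passes and assume exact arithmetic.

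**Definition 2** (Balancing directions). *Let $G$ have rank $T$. The aligned direction for a preference vector $w$ is $\hat Gw$, where $\hat G=GM^{-1/2}$. For a known closed proper convex function $\psi$, the $\psi$-direction is*

$$Gv^*,\qquad v^*=\arg\min_v\ \tfrac12\|Gv\|^2+\psi(v).\tag{1}$$

*A vector $\tilde d$ is $\eta$-accurate for $d$ if $\|\tilde d-d\|\le\eta\|d\|$.*

The indicator of the simplex gives MGDA, and $\psi(v)=-\sum_i\log v_i$ gives Nash-MTL. The choice $\psi(v)=-\mathbf 1^\top v$ gives a direction along which all tasks change at the same rate.

**Definition 3** (Tracking). *The numbers $N,\Lambda,h,\sigma,D$ are given. Points $\theta_0,\dots,\theta_{N-1}$ arrive one at a time and may depend on earlier answers. The path has total length at most $Nh$, and the singular values of every $G(\theta_k)$ lie in $[\sigma,D\sigma]$. At each point the algorithm must return an $\eta$-accurate balancing direction.*

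The symbols $c,C,\eta_0$ denote positive absolute constants, and $c,C$ may change between occurrences. The failure probability is $\delta$. The notation $\tilde O$ hides powers of $\log(TND/(\eta\delta))$. In lower bounds, $n$ may depend on the other parameters.

## 4 AMORTIZED GRADIENT ALIGNMENT

The cost of tracking is governed by

$$\tau=\min\Big\{D,\ \sqrt{T\Lambda h/\sigma},\ T\Big\}.\tag{2}$$

With $w=\mathbf 1/T$, learning rate $1/\Lambda$ and $\sigma_{\min}(G)=\sigma$, the aligned step has length $h=\sigma/(\Lambda\sqrt T)$. At this step length, $\tau=\min\{D,T^{1/4}\}$.

### 4.1 TRACKING WITH A COARSE GRAM MATRIX

Alg. 1 keeps a $T\times T$ matrix $P$ within a constant factor of $H=M+\rho^2I$. A larger $\rho$ makes $P$ cheaper to maintain but weaker as a preconditioner.

---

**Algorithm 1** Tracking at resolution $\rho\ge\sigma$.

1. Set $P=\rho^2I$. At each new point, carry out steps 2–4.
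2. Search a random Krylov space of logarithmic dimension for a vector $v$ with $v^\top Hv\ge4v^\top Pv$ or $v^\top Hv\le\frac14v^\top Pv$.
3. If one is found, make the corresponding repair and return to step 2:
$$P\leftarrow P+\frac{Hvv^\top H}{v^\top Hv}\qquad\text{or}\qquad P\leftarrow P-\frac34\,\frac{Pvv^\top P}{v^\top Pv}.\tag{3}$$
4. Otherwise, compute the direction by accelerated iterations preconditioned with $P$.

---

**Theorem 1.** *The aligned direction, and every $\psi$-direction, can be tracked with probability at least $1-\delta$ using*

$$\tilde O(T+N+N\tau)$$

*passes. The algorithm stores $O(1)$ vectors in $\mathbb R^n$, and its remaining work takes place in dimension $T$.*

### 4.2 OPTIMALITY

The lower bound holds even for algorithms that know the whole path in advance and make passes away from it.

**Theorem 2.** *Suppose $h\ge\sigma/(\Lambda\sqrt T)$, $\tau\ge C$ and $N\ge CT/\tau$. Consider the aligned direction with uniform $w$, the MGDA direction, or the Nash-MTL direction. Any randomized algorithm that tracks it at accuracy $\eta_0$, with success probability at least $1/2$ on every instance, needs at least $cN\tau$ passes. This holds even for lower bounded losses and a fixed straight path.*

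In this range the amortized cost is therefore $\tilde\Theta(\tau)$.

## 5 THE COST OF COMPLETE TRAINING RUNS

We now let the algorithm generate the path from a given $\theta_0$. No bound on the dominance rate is assumed. Inside $\tilde O$, read $D=2+\|G(\theta_0)\|/\varepsilon$.

### 5.1 ALIGNED DESCENT

Let $w=\mathbf 1/T$ and $\mathcal L=w^\top\mathbf L$. The $\theta$-aligned gradient of ICA is $g=\sigma_{\min}(G)\hat Gw$, with $g=0$ if $G$ has rank below $T$.

**Definition 4** (Aligned run). *An $(\varepsilon,\eta)$-run is a finite sequence $\theta_{k+1}=\theta_k-\alpha_k\tilde g_k$ that ends at a point with $\|g\|\le\varepsilon$. Here $\alpha_k\in[\frac1{2\Lambda},\frac1\Lambda]$, and $\tilde g_k$ is $\eta$-accurate for $g(\theta_k)$.*

At the final point, $\|\nabla\mathcal L\|$ is at most $\varepsilon$ times the dominance rate there.

**Theorem 3.** *Let the tasks be lower bounded, with $\mathcal L(\theta_0)-\inf\mathcal L\le\Delta$, and let $N=\Lambda\Delta/\varepsilon^2\ge1$.*

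*(a) With probability at least $1-\delta$, an $(\varepsilon,\eta)$-run can be produced using $\tilde O(T+T^{1/4}N)$ passes.*

*(b) If $T\ge C$, $N\ge CT^{3/4}$ and $\eta\le(TN)^{-C}$, then any algorithm that produces such a run with probability at least $1/2$ on every instance needs at least $cT^{1/4}N$ passes.*

The direct implementation has the worst-case bound $O(TN)$.

### 5.2 IMPROVING EVERY TASK AT EVERY STEP

The next result does not refer to any balancing formula. Call a step *$\varepsilon$-consistent* if it has length at most $\varepsilon/\Lambda$ and lowers every task loss by at least $\varepsilon^2/(4\Lambda)$. Smoothness guarantees such a step whenever all tasks decrease at rate $\varepsilon$ along some unit direction.

**Theorem 4.** *(a) With probability at least $1-\delta$, there is an algorithm that takes $N$ successive $\varepsilon$-consistent steps using $\tilde O(T+T^{1/4}N)$ passes, provided $\sigma_{\min}(G)\ge\varepsilon\sqrt T$ at the points it visits.*

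*(b) Let $T\ge C$ and $N\ge CT^{3/4}$. Consider lower bounded losses that admit $N$ successive $\varepsilon$-consistent steps through points with $\sigma_{\min}(G)\ge\varepsilon\sqrt T$. Any algorithm that finds some sequence of $N$ successive $\varepsilon$-consistent steps, with probability at least $1/2$ on every such instance, needs at least $cT^{1/4}N$ passes.*

The lower bounds also cover encoder–decoder methods that access the encoder only through passes. To see this, take the shared representation to be $\mathbf L(\theta)$ and let each head read one coordinate.

Table 1: Amortized passes per step for tracking the aligned direction at the aligned step length, on long runs.

| Method | Passes | Extra requirement |
|---|---|---|
| $\theta$-aligned (ICA) | $T$ | none |
| $Z$-aligned (ICA) | $O(1)$ | isotropic encoder Jacobian |
| Unpreconditioned iteration | $\tilde O(D)$ | none |
| Full-resolution maintenance ($\rho=\sigma$) | $\tilde O(T^{1/2})$ | none |
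| Theorems 1 and 2 | $\tilde\Theta(\min\{D,T^{1/4}\})$ | none |

## 6 DISCUSSIONS AND CONCLUSIONS

For smooth deterministic losses, the linear cost of alignment is avoidable, while a constant cost is impossible in the worst case. A method that uses $O(1)$ passes per step must, on some instances, fail to improve every task at the standard rate, even though doing so is possible.

These are oracle bounds. We have not optimized constants or logarithms, and we make no empirical claim. The upper bounds do not cover minibatch resampling, which can change $G$ faster than smoothness allows. The hard losses are nonconvex. We also leave open the cost of consistent steps when the task gradients are nearly dependent.

## REPRODUCIBILITY STATEMENT

App. B proves the upper bounds and App. C proves the lower bounds. Beyond textbook facts, the proofs use the convergence bound for FISTA and three Gaussian matrix estimates. These are stated where they are used.

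# APPENDIX

## A NOTATION

| Symbol | Meaning |
|---|---|
| $\lVert\cdot\rVert$, $\lVert\cdot\rVert_F$, $\lVert\cdot\rVert_*$ | Euclidean or operator norm, Frobenius norm, nuclear norm |
| $\lVert v\rVert_B$ | $(v^\top Bv)^{1/2}$ |
| $M_s$ | $M+sI$; a product with it costs two passes |
| $\Pi_{\mathcal X}$ | orthogonal projection onto $\mathcal X$ |
| $B^\dagger$ | pseudoinverse |
| $f_+$ | coordinatewise positive part |
| $\mathbf u$ | $\mathbf 1/\sqrt T$ |

## B PROOFS OF THE UPPER BOUNDS

**Synopsis.** Moving the parameters raises a potential slowly, and each repair lowers it by a constant. Once no repair is needed, a solve costs $\tilde O(\rho/\sigma)$ passes.

For positive definite $P$ and $H$, let

$$\Phi(P,H)=\log\det\frac{P+H}2-\frac12\log\det P-\frac12\log\det H.$$

If $\lambda_i$ are the eigenvalues of $P^{-1}H$, then $\Phi=\sum_i\log\cosh(\frac12\log\lambda_i)\ge0$.

**Lemma 1.** *(a) If $H=G^\top G+\rho^2I$ and $H'=G'^\top G'+\rho^2I$, then $|\Phi(P,H')-\Phi(P,H)|\le\|G'-G\|_*/\rho$.*

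*(b) Each repair (3) keeps $P$ positive definite and lowers $\Phi$ by at least $1/10$.*

*Proof.* (a) The gradient of $\Phi$ in $H$ is $Y=(P+H)^{-1}-\frac12H^{-1}$. Since $0\preceq(P+H)^{-1}\preceq H^{-1}$, we have $\|H^{1/2}YH^{1/2}\|\le\frac12$. The gradient in $G$ is $2GY$, and

$$\|2GY\|\le\|GH^{-1/2}\|\,\|H^{-1/2}\|\le1/\rho.$$

Integrate along the segment from $G$ to $G'$, using the duality of the operator and nuclear norms.

(b) Replacing $P$ by $P+bzz^\top$ changes $\Phi$ by

$$\log\big(1+b\,z^\top(P+H)^{-1}z\big)-\tfrac12\log\big(1+b\,z^\top P^{-1}z\big).$$

We use the inequality $z^\top B^{-1}z\ge(z^\top v)^2/(v^\top Bv)$ for positive definite $B$.

In the first repair, $b=1$ and $z=Hv/\|v\|_H$. Then $z^\top(P+H)^{-1}z\le1$ and $z^\top P^{-1}z\ge4$. The change is at most $\log(2/\sqrt5)<-\frac1{10}$.

In the second repair, $b=-\frac34$ and $z=Pv/\|v\|_P$. Then $z^\top P^{-1}z=1$, so the new matrix is positive definite. Also $z^\top(P+H)^{-1}z\ge\frac45$. The change is at most $\log\frac25+\log2<-\frac1{10}$. $\square$

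**Lemma 2.** *On a path with $N$ points and total length $\ell$, steps 2–3 of Alg. 1 use $\tilde O(T+N+T\Lambda\ell/\rho)$ passes. With probability at least $1-\delta$, every execution of step 4 has*

$$\tfrac18P\preceq M+\rho^2I\preceq8P.\tag{4}$$

*Proof.* Initially $\Phi\le T\log(1+\|G(\theta_0)\|/\rho)$. The nuclear norm of a matrix is at most the sum of its column norms, so $\|G(\theta')-G(\theta)\|_*\le T\Lambda\|\theta'-\theta\|$. By Lemma 1, the number of repairs is at most

$$10\,T\log(1+\|G(\theta_0)\|/\rho)+10\,T\Lambda\ell/\rho.$$

The number of searches exceeds the number of repairs by $N$.

For a search, put $X=P^{-1/2}HP^{-1/2}$ and draw a uniformly random unit vector $z$. Find the extreme Rayleigh quotients of $X$ on $\operatorname{span}(z,Xz,\dots,X^qz)$, which takes $O(q)$ passes. A vector $x$ with quotient at least $4$ or at most $\frac14$ yields $v=P^{-1/2}x$.

Let $Y\succeq0$. With probability at least $1-\delta'$, the component of $z$ along a fixed top eigenvector of $Y$ has size at least $\delta'/\sqrt T$. In that event, for $q=C\log(T/\delta')$, the vector $Y^qz$ has $Y$-quotient at least $0.99\|Y\|$.

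If $\lambda_{\max}(X)>8$, apply this to $Y=X$. If instead $\lambda_{\max}(X)\le8$ and $\lambda_{\min}(X)<\frac18$, apply it to $Y=8I-X$. In both cases $Y^qz$ lies in the search space and triggers a repair.

Use $\delta'=\delta/(2j^2)$ in the $j$th search and take a union bound. Each search uses fresh randomness, so the path may be adaptive. $\square$

**Lemma 3.** *Assume (4) and $\rho\ge\sigma$. Each of the following can be computed with $\tilde O(\rho/\sigma)$ passes, where the logarithms include $\log(2+\|G\|/\sigma)$.*

*(a) For $s\ge0$ with $M_s\succeq\sigma^2I$: a vector $v$ with $\|v-v^*\|_{M_s}\le\eta\|v^*\|_{M_s}$, where $v^*$ minimizes $f(v)=\frac12v^\top M_sv+\psi(v)$.*

*(b) If $M\succeq\sigma^2I$: an $\eta$-accurate aligned direction.*

*(c) With probability at least $1-\delta$: a number $\hat\lambda\in[0.99\lambda,\lambda]$, where $\lambda=\lambda_{\min}(M)+\sigma^2$.*

*Proof.* (a) From (4),

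$$M\preceq8P\preceq128(\rho/\sigma)^2M_s.$$

For the sum $f$ of a convex function with $1$-Lipschitz gradient and a closed proper convex function, FISTA satisfies $f(v_j)-f(v^*)\le2\|v_0-v^*\|^2/(j+1)^2$ for $j\ge1$ (Beck & Teboulle, 2009, Theorem 4.4). Run it in the inner product defined by $8P$, with smooth part $\frac12v^\top Mv$. Its proximal steps need no passes. Since $f(v)-f(v^*)\ge\frac12\|v-v^*\|_{M_s}^2$,

$$\|v_j-v^*\|_{M_s}^2\le\frac{512(\rho/\sigma)^2}{(j+1)^2}\,\|v_0-v^*\|_{M_s}^2.$$

Start from $0$ and restart every $\lceil46\rho/\sigma\rceil$ iterations. Each round halves the error.

(b) We use the trapezoidal rule (see Trefethen & Weideman, 2014). For $0<\gamma\le1$, put $s_j=e^{2j\gamma}$ and $b_j=\frac{2\gamma}\pi e^{j\gamma}$. The Fourier transform of $\operatorname{sech}$ at frequency $\xi$ is $\pi\operatorname{sech}(\pi\xi/2)$. Poisson summation therefore gives, uniformly in $x>0$,

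$$\sum_{j\in\mathbb Z}\frac{b_jx}{x^2+s_j}=\frac\gamma\pi\sum_{j\in\mathbb Z}\operatorname{sech}(j\gamma-\log x)=1+O(e^{-\pi^2/\gamma}).$$

The known number $S=\sqrt{8\|P\|}$ is at least $\|G\|$. Take $\gamma=1/\log(C/\eta)$ and keep the indices with $\eta\sigma/C\le e^{j\gamma}\le CS/\eta$. There are $J=\tilde O(1)$ of them. The omitted tails are geometric, so the truncated sum is within $\eta/2$ of $1$ on $[\sigma,S]$. Hence

$$\Big\|\hat Gw-\sum_jb_jGM_{s_j}^{-1}w\Big\|\le\tfrac\eta2\|w\|.$$

Compute each $M_{s_j}^{-1}w$ by (a), with $\psi(v)=-w^\top v$ and accuracy $\eta/(2J)$. Since $b_j\|M_{s_j}^{-1/2}\|\le b_j/\sqrt{s_j}\le1$, these errors add at most $\frac\eta2\|w\|$. Finally, $\|\hat Gw\|=\|w\|$.

(c) Put $s=\sigma^2$ and run $q$ steps of unnormalized inverse iteration from a random unit vector $z_0$. By (a), we can ensure $\|z_{j+1}-M_s^{-1}z_j\|\le\eta'\|z_j\|/\lambda$ with $\eta'=\delta/(4q\sqrt T)$. By induction,

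$$\lambda^q\|z_q-M_s^{-q}z_0\|\le(1+\eta')^q-1\le\frac{\delta}{2\sqrt T}.$$

With probability at least $1-\delta$, we have $\lambda^q\|M_s^{-q}z_0\|\in[\delta/\sqrt T,1]$. For $q=C\log(T/\delta)$, the number $\hat\lambda=0.995\,\|z_q\|^{-1/q}$ then lies in $[0.99\lambda,\lambda]$. $\square$

**Proof of Theorem 1.** Take $\rho=\sigma\max\{1,\sqrt{T\Lambda h/\sigma}\}$. Lemmas 2 and 3, with $\ell\le Nh$, give

$$\tilde O\big(T+N+N\sqrt{T\Lambda h/\sigma}\big)$$

passes. For $\psi$-directions we use Lemma 3(a) with $s=0$ and the identity $\|v\|_M=\|Gv\|$.

If the minimum in (2) is $D$, take $\rho=D\sigma$ and $P=\rho^2I$. Then (4) holds without repairs. If the minimum is $T$, form $M$ column by column at every point. In every case, vectors in $\mathbb R^n$ are needed only within a product with $M$ and to form the output. $\square$

**Proof of Theorem 3(a).** Put $\sigma=\varepsilon\sqrt T/2$ and $\rho=T^{1/4}\sigma$. We may decrease $\eta$ so that $\eta\le1/(16\sqrt{2N})$.

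At each point, restore (4) and compute $\hat\lambda$ by Lemma 3(c). If $\hat\lambda\le4\sigma^2$, stop. In that case $\sigma_{\min}\le2\sigma$, so $\|g\|=\sigma_{\min}/\sqrt T\le\varepsilon$.

Otherwise $\sigma_{\min}\ge\sigma$ and $(\hat\lambda-\sigma^2)^{1/2}\in[\sigma_{\min}/2,\sigma_{\min}]$. Multiply the direction from Lemma 3(b) by $(\hat\lambda-\sigma^2)^{1/2}/\Lambda$ and subtract it from $\theta_k$. This is a step as in Def. 4.

We have $\langle\nabla\mathcal L,g\rangle=\sigma_{\min}w^\top M^{1/2}w\ge\|g\|^2$. While the loss has not increased, $\|\nabla\mathcal L\|\le\sqrt{2\Lambda\Delta}$. Since $\|g\|\ge\varepsilon/2$, this gives $\eta\|\nabla\mathcal L\|\le\|g\|/8$. By smoothness, step $k$ lowers $\mathcal L$ by at least

$$\alpha_k\|g_k\|^2\Big(1-\tfrac18-\tfrac12(1+\eta)^2\Big)\ge\frac{\|g_k\|^2}{8\Lambda}.$$

Thus $\sum_k\|g_k\|^2\le8\Lambda\Delta$. There are at most $32N$ steps, and their total length is

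$$\ell\le\frac2\Lambda\sum_k\|g_k\|\le\frac{32N\varepsilon}\Lambda.$$

It follows that $T\Lambda\ell/\rho\le64\,T^{1/4}N$ and $\|G(\theta_k)\|\le\|G(\theta_0)\|+64N\sigma$. Lemmas 2 and 3, with a union bound over the steps, complete the proof. $\square$

**Proof of Theorem 4(a).** Put $\sigma=\varepsilon\sqrt T$ and $h=\varepsilon/\Lambda$. Along $N$ steps of length $h$, we have $\|G\|\le S:=\|G(\theta_0)\|+N\sigma$.

Track the $\psi$-direction $d=GM^{-1}\mathbf 1$ at accuracy $\varepsilon/(10S)$. It satisfies $G^\top d=\mathbf 1$ and $\|d\|\le1/\varepsilon$. Every task therefore decreases at rate at least $\frac34\varepsilon$ along $-\tilde d/\|\tilde d\|$. A step of length $h$ lowers every loss by at least $\frac34\varepsilon h-\frac12\Lambda h^2=\varepsilon^2/(4\Lambda)$. Theorem 1 gives the pass count. $\square$

## C PROOFS OF THE LOWER BOUNDS

**Synopsis.** We construct a matrix of condition number $O(\tau)$ for which solving about $T/\tau$ linear systems takes $\Omega(T)$ products. Independent copies of this matrix are then switched on and off smoothly inside the losses. Balanced updates reveal the solutions of all the systems.

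### C.1 JOINTLY HARD LINEAR SYSTEMS

**Lemma 4.** *Let $W$ be a standard Gaussian $(p-k)\times p$ matrix with kernel $\mathcal K$. An adaptive algorithm makes at most $q<p-k$ products of the form $Wx$ or $W^\top v$. Let $\mathcal X$ be the span of its vectors $x$. Then*

$$\mathbb E\operatorname{tr}(\Pi_{\mathcal X}\Pi_{\mathcal K})\le\frac{qk}{p-q}.$$

*Proof.* After each product $Wx$, also reveal $W^\top(Wx)$. At a given time, let $\mathcal X$ be the span of the vectors multiplied by $W$ so far. Let $\mathcal U$ be the span of those multiplied by $W^\top$. Then $W\mathcal X\subseteq\mathcal U$ and $j:=\dim\mathcal U\le q$.

Each answer is a linear function of $W$ with coefficients fixed by the earlier history. By induction, given the history, the block $\Pi_{\mathcal U^\perp}W\Pi_{\mathcal X^\perp}$ is a standard Gaussian map from $\mathcal X^\perp$ to $\mathcal U^\perp$.

The space $\mathcal N=\Pi_{\mathcal X^\perp}\ker(\Pi_{\mathcal U}W)$ is determined by the history. Its dimension is at most $p-j$, because $W$ has full row rank almost surely. Given the history,

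$$\mathcal K'=\{z\in\mathcal N:\Pi_{\mathcal U^\perp}Wz=0\}$$

is a uniformly random subspace of $\mathcal N$, cut out by $p-k-j$ independent Gaussian equations. Therefore $\dim\mathcal K'\le\frac k{p-j}\dim\mathcal N$.

Since $W\mathcal X\subseteq\mathcal U$, we have $\Pi_{\mathcal X^\perp}\mathcal K\subseteq\mathcal K'$. Let $x\perp\mathcal X$ be a unit vector determined by the history. For $z\in\mathcal K$,

$$\langle x,z\rangle=\langle x,\Pi_{\mathcal X^\perp}z\rangle\le\|\Pi_{\mathcal K'}x\|\,\|z\|.$$

Thus $\|\Pi_{\mathcal K}x\|^2\le\|\Pi_{\mathcal K'}x\|^2$, and the right side has conditional expectation at most $k/(p-q)$. Orthonormalize the algorithm's vectors $x$ in order and sum this bound. $\square$

**Lemma 5.** *There are absolute constants $c_1,C_1$ with the following property. For integers $2\le r\le m/100$, there is a random matrix $A\in\mathbb R^{(m+r)\times m}$ whose singular values always lie in $[1,C_1m/r]$. Put $S_j=\{x:A^\top x=e_j\}$. An algorithm using at most $m/100$ products with $A$ or $A^\top$ has probability at most $1/8$ of finding points within $c_1$ of each of $S_1,\dots,S_r$.*

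*Proof.* Let $p=m+r$. Draw independent standard Gaussian matrices $V\in\mathbb R^{p\times r}$ and $U\in\mathbb R^{p\times(m-r)}$, and put

$$A_0=\Big[\frac V{\sqrt r},\ \frac{\sqrt p}{r}\,U\Big],\qquad\mathcal K=\ker U^\top.$$

The space $\mathcal K$ has dimension $2r$. In an orthonormal basis of $\mathcal K$, the matrix $\Pi_{\mathcal K}V$ is standard Gaussian of size $2r\times r$.

We use three estimates for a standard Gaussian matrix $\Omega$ (Halko et al., 2011, Propositions 10.1 and 10.2). For fixed $B,B'$,

$$\mathbb E\|B\Omega B'\|\le\|B\|\|B'\|_F+\|B\|_F\|B'\|.$$

If $\Omega$ has size $k\times(k+j)$ with $k,j\ge2$, then

$$\mathbb E\|\Omega^\dagger\|_F^2=\frac k{j-1},\qquad\mathbb E\|\Omega^\dagger\|\le\frac{e\sqrt{k+j}}j.$$

By Markov's inequality, the following bounds hold together on an event $\mathcal E$ of probability at least $1/2$:

$$\|U\|,\|V\|\le C\sqrt p,\qquad\|U^\dagger\|\le\frac{C\sqrt p}r,\qquad\|U^\dagger V\|\le C\sqrt{p/r},$$

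$$\|\Pi_{\mathcal K}V\|\le C\sqrt r,\qquad\sigma_{\min}(\Pi_{\mathcal K}V)\ge\sqrt r/C.$$

Let $z=A_0(v_1,v_2)$. On $\mathcal E$, projecting onto $\mathcal K$ gives $\|v_1\|\le C\|z\|$. The identity

$$v_2=\frac r{\sqrt p}\Big(U^\dagger z-\frac{U^\dagger Vv_1}{\sqrt r}\Big)$$

then gives $\|v_2\|\le C\|z\|$. So for an absolute $C_0$, the singular values of $A_0$ lie in $[1/C_0,\,C_0m/r]$, and $\|\Pi_{\mathcal K}V\|\le C_0\sqrt r$. Let $A=C_0A_0$, conditioned on $\mathcal E$. Set $C_1=C_0^2$ and $c_1=1/(2C_1)$.

Suppose $\mathcal E$ holds and each output $x_j$ is within $c_1$ of some $y_j\in S_j$. The columns of $Y=(y_1,\dots,y_r)$ lie in $\mathcal K$, and $C_0V^\top Y=\sqrt rI$. Hence $\sigma_{\min}(Y)\ge1/C_1$. For any space $\mathcal X$ containing the outputs,

$$\|\Pi_{\mathcal X^\perp}Y(Y^\top Y)^{-1/2}\|_F^2\le C_1^2c_1^2r=r/4.$$

The columns of $Y(Y^\top Y)^{-1/2}$ are orthonormal and lie in $\mathcal K$. It follows that $\operatorname{tr}(\Pi_{\mathcal X}\Pi_{\mathcal K})\ge3r/4$.

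Now run the algorithm on the unconditioned distribution, give it $V$ for free, and count its outputs as $r$ more queries. Apply Lemma 4 with $W=U^\top$, $k=2r$ and $q\le m/50$. The expected trace is at most $2r/49$, so the trace reaches $3r/4$ with probability at most $8/147$. Conditioning on $\mathcal E$ at most doubles this, and $16/147<1/8$. $\square$

### C.2 THE HARD LOSSES

We choose large absolute constants $\mu$, $C_2$ and $\omega\ge24$, in that order. Fix $\tau$ with $C\le\tau\le T$, a horizon $t_*\ge CT/\tau$, and a coupling $a\in(0,\frac12]$. Put

$$m=\lfloor T/2\rfloor,\qquad r=\lceil C_2m/\tau\rceil,\qquad R=r\omega,\qquad K=\lfloor t_*/(24R)\rfloor.$$

Then $2\le r\le m/100$ and $Km\ge c\,t_*\tau$. Draw independent matrices $A_1,\dots,A_K$ from Lemma 5, with solution sets $S_{ij}$. The construction has five more ingredients.

**Phases.** Phase $i$ is the interval $[3R(i-1),3Ri]$. All $K$ phases lie in $[0,t_*/8]$. The function $\chi_i$ vanishes outside phase $i$ and equals $1$ on its middle third. Inside the phase, at distance $z\le R$ from an endpoint, it equals $\sin^2(\pi z/(2R))$.

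**Right-hand sides.** Split each middle third into $r$ windows of length $\omega$. Fix a smooth $\beta_0$ supported in $(0,1)$, with $|\beta_0'|\le1$ and $\beta_0'=1$ on $[\frac14,\frac38]$. On the $j$th window of a phase, starting at time $t'$, set $\beta(t)=\omega\beta_0((t-t')/\omega)\,e_j\in\mathbb R^m$. Set $\beta=0$ outside the windows. For each pair $(i,j)$ there is then an *active interval* of length $\omega/8\ge3$ on which $\chi_i=1$ and $\beta'=e_j$.

**Opposed tasks.** Let $O$ be an orthogonal $m\times m$ matrix with entries at most $\sqrt{2/m}$ in size, such as the discrete cosine transform. Define $Q\xi=(O\xi,-O\xi)/\sqrt2$, padded with a zero if $T$ is odd. Then $Q$ maps $\mathbb R^m$ isometrically into $\mathbf u^\perp$, and

$$\|Qe_j\|_\infty\le m^{-1/2},\qquad\|(Q\xi)_+\|=\|\xi\|/\sqrt2.\tag{5}$$

**Cutoff.** Let $\Gamma(x)=\Gamma_0(\|x\|/R)\,x$, where $\Gamma_0$ is a fixed smooth function equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. In every dimension, $\Gamma$ and its first two derivatives have norms $O(R)$, $O(1)$ and $O(1/R)$.

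**Clock.** Let $\phi(t)=t$ for $t\le t_*$. Let $\phi'$ decrease linearly to $0$ on $[t_*,t_*+\omega]$ and vanish afterwards.

The parameters are $\theta=(t,y,x_1,\dots,x_K)$, with $t\in\mathbb R$, $y\in\mathbf u^\perp$ and $x_i\in\mathbb R^{m+r}$. Set $\theta_0=0$ and

$$\mathbf L(\theta)=-\phi(t)\,\mathbf u+2\Gamma(y)+\mu Q\Big(\sum_{i=1}^K\chi_i(t)A_i^\top\Gamma(x_i)+a\beta(t)\Big).\tag{6}$$

Every task is lower bounded, and the mean loss is $-\phi(t)/\sqrt T$.

Call $\theta$ *regular* if $t\le t_*$ and all of $\|y\|,\|x_1\|,\dots,\|x_K\|$ are at most $R$. In phase $i$, put

$$\kappa(t)=|\chi_i'(t)|\min\{1/\chi_i(t),\ \mu\|A_i\|\},\qquad\zeta=a+\kappa(t)\|x_i\|.$$

Outside the phases, put $\kappa=0$ and $\zeta=a$.

**Lemma 6.** *(a) Every task gradient is Lipschitz with constant at most $\frac12\max\{T^{-1/2},\tau^2/T\}$.*

*(b) At a regular point, $G\mathbf u=-e_t$, where $e_t$ is the unit vector of the coordinate $t$. Also $1-2\zeta^2\le\sigma_{\min}(G)^2\le1$. If moreover $\chi_i'(t)x_i=0$ for all $i$, then $\|G\|\le\tau/2$.*

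*(c) Any algorithm that, with probability at least $1/2$, finds points within $c_1$ of all the sets $S_{ij}$ needs at least $c\,t_*\tau$ passes.*

*Proof.* (a) At most one $\chi_i$ is nonzero at any point. We have $\chi_i'=O(1/R)$ and $\chi_i''=O(1/R^2)$ almost everywhere. By (5), $\|Q\beta''\|_\infty=O(1/(\omega\sqrt T))$. Each task gradient is continuous, and almost everywhere its derivative has norm at most

$$C\Big(\frac{\mu}{\omega\sqrt T}+\frac{1+\mu\max_i\|A_i\|}R\Big)\le\frac{C\mu}\omega\Big(\frac1{\sqrt T}+\frac m{r^2}\Big).$$

Since $m/r^2\le\tau^2/T$, a large enough $\omega$ gives the claim.

(b) The identity $G\mathbf u=-e_t$ follows from (6). For $v\perp\mathbf u$ and $t$ in phase $i$, the nonzero blocks of $Gv$ are its $t$, $y$ and $x_i$ blocks. They equal, respectively,

$$\mu\langle\chi_i'A_i^\top x_i+a\beta',\,Q^\top v\rangle,\qquad2v,\qquad\mu\chi_iA_iQ^\top v.$$

The last two blocks show that $\mu\|A_iQ^\top v\|\le\min\{1/\chi_i,\mu\|A_i\|\}\,\|Gv\|$. Where $\beta'\ne0$ we have $\chi_i=1$, and so $\mu\|Q^\top v\|\le\|Gv\|$. The $t$ block therefore has size at most $\zeta\|Gv\|$. Outside the phases it vanishes. For $b\in\mathbb R$,

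$$\|G(b\mathbf u+v)\|^2\ge b^2-2\zeta|b|\,\|Gv\|+\|Gv\|^2\ge(1-2\zeta^2)b^2+2\|v\|^2.$$

Together with $\|G\mathbf u\|=1$, this bounds $\sigma_{\min}$ on both sides. If $\chi_i'x_i=0$, then $\|G\|\le3+\mu+\mu C_1m/r$. This is at most $\tau/2$ once $C_2$ and $\tau$ are large.

(c) A pass whose $t$ coordinate lies in phase $i$ involves no random matrix other than $A_i$. It can be answered with three products: $A_i^\top\Gamma(x_i)$, $A_i^\top\Gamma'(x_i)d_{x_i}$ and $A_iQ^\top v$.

Suppose the algorithm makes at most $Km/1500$ passes. Then some phase $i$ receives at most $m/1500$ passes in expectation. It receives more than $m/300$ with probability at most $1/5$. Simulate all other phases, and stop the algorithm before it exceeds $m/300$ passes in phase $i$. This solves the problem of Lemma 5 for $A_i$ with probability at least $\frac12-\frac15>\frac18$, a contradiction. $\square$

### C.3 DECODING THE UPDATES

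All three proofs use the same estimate. Given $d_t>0$, $d_y$ and $d_x$, put

$$\xi=A_i^\top d_x+a\,d_te_j,\qquad f=-d_t\mathbf u+2d_y+\mu Q\xi.\tag{7}$$

By $\sigma_{\min}(A_i)\ge1$ and (5),

$$\operatorname{dist}\Big(-\frac{d_x}{a\,d_t},\,S_{ij}\Big)\le\frac{\|\xi\|}{a\,d_t},\qquad\mu\|\xi\|\le\sqrt2\,\big(\|f_+\|+d_t+2\|d_y\|\big).\tag{8}$$

At a regular point in the active interval of $(i,j)$, we have $f=G^\top d$ for any vector $d$ whose $t$, $y$ and $x_i$ blocks are $d_t,d_y,d_x$.

**Proof of Theorem 2.** Rescale the parameters and the losses so that $h=1$ and $\sigma=\frac12$. This leaves $\Lambda h/\sigma$ unchanged. The hypotheses now give $\Lambda\ge\frac12\max\{T^{-1/2},\tau^2/T\}$.

Use (6) with $t_*=N$ and $a=\frac12$, and take the path $\theta_k=ke_t$. By Lemma 6, this is an admissible tracking instance. Every active interval contains a point of the path.

At such a point, let $d$ be the unit vector opposite to the required direction. We claim that

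$$d_t\ge\tfrac12,\qquad\|(G^\top d)_+\|\le1.\tag{9}$$

Note that $d_t=\langle\mathbf u,-G^\top d\rangle$.

For alignment, $-G^\top d=M^{1/2}\mathbf u$. This vector has norm $\|G\mathbf u\|=1$, and its inner product with $\mathbf u$ is at least $\sigma_{\min}\ge\frac12$.

For the other two rules, call the entries of $-G^\top d$ the rates of $d$. By the optimality conditions for (1), MGDA maximizes the smallest rate over unit vectors. Nash-MTL maximizes the product of the rates over unit vectors with positive rates. The unit vector along $-GM^{-1}\mathbf u$ has all rates at least $\sigma_{\min}/\sqrt T$. For both rules, therefore, all rates are positive and their mean is at least $\sigma_{\min}/\sqrt T$. This proves (9).

By (8) and (9), the point $-d_x/(a\,d_t)$ is within $24/\mu$ of $S_{ij}$. This ratio does not depend on the length of $d$. Computing it from an $\eta_0$-accurate answer moves it by $O(\eta_0)$. For large $\mu$ and small $\eta_0$, the total error is below $c_1$. Lemma 6(c) now gives $cN\tau$ passes. $\square$

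**Proof of Theorem 4(b).** Rescale so that $\varepsilon=\Lambda=1/(2\sqrt T)$. A consistent step then has length at most $1$ and lowers every task by at least $1/(8\sqrt T)$. Use (6) with $\tau=T^{1/4}$, $t_*=N$ and $a=\frac12$.

We first check that the instance is admissible. Take $t_k=k/2$ and $y=0$. During phase $i$, take $x_i=-aA_i(A_i^\top A_i)^{-1}\beta(t_k)$, and take $x_i=0$ at all other times. The bracket in (6) vanishes at these points. Each step has length at most $1$ and lowers every task by exactly $1/(2\sqrt T)$. The points are regular with $\zeta=\frac12$, so $\sigma_{\min}\ge\frac12=\varepsilon\sqrt T$.

Now consider any $N$ successive consistent steps. The formula for the mean loss shows that each raises $t$ by between $\frac18$ and $1$. The iterates therefore cross every phase, and each active interval contains two consecutive iterates.

For such a pair, let $d_t,d_y,d_x$ be the increments of $t$, $\Gamma(y)$ and $\Gamma(x_i)$. The increment of $\mathbf L$ is exactly the vector $f$ in (7), so $f_+=0$. Also $\|d_y\|\le C$, since $\Gamma$ is Lipschitz with an absolute constant. By (8), the two iterates determine a point within $C/\mu\le c_1$ of $S_{ij}$. Lemma 6(c) completes the proof. $\square$

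**Proof of Theorem 3(b).** Again rescale so that $\varepsilon=\Lambda=1/(2\sqrt T)$, which gives $\Delta=N/(2\sqrt T)$. Use (6) with $\tau=T^{1/4}$, $t_*=N/4$ and $a=(TN)^{-C_3}$, where $C_3$ is chosen below. The initial gap is $(t_*+\omega/2)/\sqrt T\le\Delta$. By the hypothesis on $\eta$, we may assume $\eta\le ca$ for a small constant $c$.

*The run crosses every phase.* We show by induction that, until $t$ passes $t_*/8$, every iterate is regular and has $\zeta\le\frac12$.

At such an iterate, let $d=-\hat G\mathbf u$. By Lemma 6(b),

$$d_t=\mathbf u^\top M^{1/2}\mathbf u\ge\sigma_{\min}\ge\sqrt{1-2\zeta^2}>0.7.\tag{10}$$

In particular $\|g\|>\varepsilon$, so the run cannot end there. The other blocks of $d$ have total norm at most $\sqrt2\zeta$. Its $x_i$ block vanishes outside phase $i$, because $d$ lies in the range of $G$.

The step is $\lambda(d+e)$, with $\lambda\in[\sigma_{\min},2\sigma_{\min}]$ and $\|e\|\le\eta\le a$. It raises $t$ by between $0.4$ and $3$, so at most $N$ steps are involved. Outside phase $i$, a step raises $\|x_i\|$ by at most $2a$. Inside phase $i$,

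$$\|x_i^{k+1}\|\le(1+3\kappa(t_k))\,\|x_i^k\|+5a.$$

Let $z$ be the distance from $t$ to the nearer endpoint of its phase. The formula for $\chi_i$ gives $|\chi_i'|/\chi_i\le2/z$. Also $|\chi_i'|\,\mu\|A_i\|\le\tau/R\le1$. Hence $\kappa\le\min\{1,2/z\}$. The times $t_k$ are at least $0.4$ apart, so $\sum_k\kappa(t_k)=O(\log T)$ over one phase.

It follows that, for an absolute constant $C_4$ independent of $C_3$, the next iterate satisfies

$$\|x_i\|\le5aNT^{C_4},\qquad\zeta\le6aNT^{C_4},\qquad\|y\|\le20aN^2T^{C_4}.$$

For large $C_3$, all three bounds are at most $\frac12$. This closes the induction. Every active interval therefore contains an iterate from which the run takes a step.

*The steps reveal the solutions.* At an iterate in an active interval, $\kappa=0$ and $\zeta=a$. The vector

$$G^\top d=-d_t\mathbf u+(2d_y+\mu Q\xi)$$

has norm $1$, and its two terms are orthogonal. By (10), both $\|2d_y+\mu Q\xi\|$ and $\|d_y\|$ are at most $\sqrt2a$. Thus $\mu\|\xi\|\le5a$.

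By (8), the point $-d_x/(a\,d_t)$ is within $8/\mu$ of $S_{ij}$. The same ratio computed from the actual step differs from it by $O(\eta/a)$. So the run determines points within $c_1$ of all the sets $S_{ij}$, and Lemma 6(c) gives $cT^{1/4}N$ passes. $\square$
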